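# Natural Actor-Critic Solves Random Sparse MDPs in Linearly Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that an incremental natural actor-critic algorithm attains nearly optimal average reward on a random sparse Markov decision process in a number of steps linear in the number of states. The transitions are those of the Garnet model of Bhatnagar, Sutton, Ghavamzadeh and Lee. The algorithm is their Algorithm 3, with tabular features, constant step-sizes and projections. It runs on one trajectory, and the rewards may be chosen adversarially after the transitions are drawn. We make no assumption of ergodicity, mixing or coverage. The proof rests on a structural theorem: no controller, even one that knows the model, can spend more than a fraction $C\kappa^\eta$ of its time in a set containing a fraction $\kappa$ of the states. For Gaussian rewards we also identify the limit of the optimal average reward and show that discounting by $\gamma$ loses only $O(1-\gamma)$, however many states there are. Linearly many samples and linearly many policy parameters are both necessary. Our bounds are sharp in the number of states, but the sample bound is not shown to be polynomial in the accuracy.

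**Key Words:** Actor-critic algorithms, natural gradient, average reward, Garnet problems, average-case analysis, exploration, controlled random walks.

## 1 Introduction

In the worst case, reinforcement learning requires deliberate exploration, and its cost grows with a horizon parameter such as the mixing time. Actor-critic methods explore only through the randomness of their own policy. Their global guarantees therefore rest on hypotheses about the problem, typically that every policy mixes quickly and visits the states used by an optimal policy. It is natural to ask what happens on a typical problem when nothing of this kind is assumed.

Bhatnagar, Sutton, Ghavamzadeh and Lee [1] supplied both an algorithm and a meaning for "typical". They introduced fully incremental natural actor-critic methods and tested them on *Garnet problems*, in which each of $m$ actions leads from each of $n$ states to $b$ random successors. They left open how good the resulting policy is and how quickly it is found. Their convergence theory does not cover large Garnet problems. About $e^{-mb}n$ states have no incoming transition, so no policy is irreducible.

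We answer both questions on this model, for the tabular form of their Algorithm 3 and all $m,b\ge2$.

- **Learning.** The algorithm comes within $\varepsilon$ of the globally optimal average reward in $O_\varepsilon(n)$ steps, simultaneously for all rewards satisfying a moment bound (Theorem 3).
- **Structure.** No controller can concentrate on a small set of states (Theorem 1). Any set that some controller visits often is visited often by every controller that randomizes its actions (Theorem 2).
- **The optimum.** With Gaussian rewards, the optimal average reward converges to a constant determined by a distributional equation, and the effective horizon does not grow with $n$ (Theorem 4).
- **Necessity.** With $o(n)$ samples, or a Gibbs policy with $o(n)$ parameters, one does asymptotically no better than by acting at random (Theorem 5).

A learned policy depends on the random graph, so results on a single random Markov chain do not apply to it. Average reward also looks far beyond the depth at which the graph resembles a tree. Theorem 1 overcomes both obstacles.

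Section 2 defines the model. Sections 3 and 4 prove the structural results. Section 5 states the algorithm and Section 6 analyzes it. Section 7 treats Gaussian rewards, Section 8 discusses earlier work, and Section 9 concludes.

## 2 The Garnet Framework

Let $\mathcal S=\{1,\dots,n\}$, fix $m,b\ge2$, and put $D=mb$. Each state-action pair $(s,a)$ has $b$ *edges* with tail $s$. Their heads are drawn uniformly without replacement, and their probabilities $p(e)$ are drawn uniformly from the simplex. Heads and probabilities are independent, as are different pairs. A single probability satisfies $\Pr(p>1-x)=x^{b-1}\le x$. Hence $\mathbf Ep^q\le1/(q+1)$ for $q>0$. Also $\mathbf Ep^{-1/2}<\infty$.

When edge $e$ is traversed, the reward $r_{t+1}$ has conditional mean $g(e)$ and conditional variance at most $\sigma^2$. The function $g$ may depend on the transitions. We require only:

**(R)** $\quad\frac1{nD}\sum_e\exp|g(e)|\le3.$

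This holds whenever $|g|\le1$. It also holds with probability tending to one for the independent $N(0,1)$ means used in [1]. Let $G(s)$ be the largest $|g(e)|$ over edges with tail $s$. We write $r(s,a)$ and $r_\pi$ for expected rewards, and $P_a$ and $P_\pi$ for transition operators.

A policy may have several stationary distributions. Let $J(\pi)$ be the smallest average reward among them. Let $J^*$ be the largest average reward over all policies and all their stationary distributions.

A *controller* is any rule that chooses actions from the history, possibly knowing the model. It is *$\rho$-soft* if every action always has conditional probability at least $\rho$. Define

$$\|f\|=\sup\ \frac1n\,\mathbf E\sum_{t<n}|f(s_t)|,\qquad \operatorname{cap}(A)=\|1_A\|,$$

where the supremum is over initial states and controllers. Every stationary distribution $\mu$ satisfies $\mathbf E_\mu|f|\le\|f\|$.

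The *weight* $p(\omega)$ of a path $\omega$ is the product of its edge probabilities. A path is *simple* if its edges have distinct tails. Let $N(W)$ be the set of heads of edges with tail in $W$. Let $\kappa_D$ be the positive root of $\kappa=1-e^{-D\kappa}$.

Fix a failure probability $\xi>0$. For a large constant $c_0\ge D$, set

$$x=e^{-4c_0},\qquad q=2De^{240c_0},\qquad \eta=1/(2q).$$

An edge is *heavy* if $p(e)>1-x$, and *light* otherwise.

**Lemma 1** For suitable $c_0$ and $C$, properties (G1) and (G2) hold with probability at least $1-\xi/2$.

**(G1)** If a set of $v\ge1$ states contains both ends of $h$ heavy and $l$ light edges, then
$$(h+l-v)\log(n/v)+4c_0h\le c_0v.$$

**(G2)** For $z\in\{q,-1/2\}$ and all $j\ge1$, the sum of $p(\omega)^z$ over simple paths of length $j$ is at most $Cn(2D\,\mathbf Ep^z)^j$.

Moreover, for each $\iota>0$ there is $\vartheta>0$ such that the following holds with probability tending to one.

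**(G3)** If $|N(W)\triangle W|\le\vartheta n$, then $|W|/n$ is within $\iota$ of $0$ or of $\kappa_D$.

**Proof** For (G1), there are at most $(en/v)^v3^{Dv}$ ways to choose the states and the two sets of edges. Each choice is realized with probability at most $(v/n)^{h+l}x^h$. If the inequality fails, this is at most $(v/n)^ve^{-c_0v}$. The total is at most $\sum_{v\ge1}(3^De^{1-c_0})^v$, which is small for large $c_0$.

For (G2), there are at most $nD^j$ paths of length $j$, and the probabilities along a simple path are independent. Apply Markov's inequality and sum over $j$.

For (G3), let $\mathsf P_v$ be the law of $|N(W)|$ when $|W|=v$. By symmetry, $\Pr(N(W)=W')=\mathsf P_v(v')/\binom n{v'}$ when $|W'|=v'$. Each $W'$ is within distance $\vartheta n$ of at most $e^{n\mathcal H(\vartheta)}$ sets, where $\mathcal H$ is binary entropy. So the expected number of sets of size $v$ satisfying the hypothesis is at most

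$$e^{n\mathcal H(\vartheta)}\,\mathsf P_v([v-\vartheta n,v+\vartheta n]).$$

The mean of $\mathsf P_v$ is $n(1-e^{-Dv/n})+O(1)$. Suppose $v/n$ is more than $\iota$ from both roots. The bounded differences inequality then bounds the last factor by $e^{-c(\iota)n}$ for all small $\vartheta$. Take $\mathcal H(\vartheta)<c(\iota)$ and sum over $v$. □

Call the transitions *regular* if they satisfy (G1), (G2), and (G3) for $\iota=1,\frac12,\dots,\frac1{i_n}$. Here $i_n\to\infty$ slowly enough that regularity has probability at least $1-\xi$ for large $n$.

Through Section 6, the transitions are regular and $n$ is sufficiently large. The letter $C$ denotes constants depending only on $m,b,\sigma,\xi$. No constant depends on $n$ or $g$.

## 3 No Controller Can Concentrate

We show that a small set is difficult to enter and easy to leave, apart from a much smaller exceptional set. Induction then handles the exceptions.

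Fix a nonempty set $A$ whose density $\kappa=|A|/n$ is at most a sufficiently small constant $\kappa_0$. Put

$$L=\log(1/\kappa),\qquad j=\lfloor L/(20c_0)\rfloor,\qquad \tau=\lceil\kappa^{-\eta}\rceil.$$

An *approach* to a set $W$ is a path of length between $1$ and $j$ that ends in $W$ and has all its tails outside $W$.

**Lemma 2** There is a set $\bar A\supseteq A$ with $|\bar A|\le5j|A|$ such that each state starts at most one approach to $\bar A$.

**Proof** Begin with $W=A$ and no edges. Whenever some state starts two approaches to $W$, add the states and edges of both. This adds at most $2j$ states. Every new state gains an outgoing edge, and the state where the paths diverge gains two. So the number of edges minus the number of states rises by at least one.

After $2|A|$ rounds we would have $v\le5j|A|$ states containing at least $v+|A|$ edges. Then (G1) would give $\log(n/v)\le5c_0j\le L/4$. This contradicts $\log(n/v)\ge L-\log(5j)$. □

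Every approach to $\bar A$ is simple, since deleting a loop would produce a second approach. Let $B$ be the set of states reachable from $\bar A$ in at most $j$ steps. Then

$$|B\cup N(B)|\le5j|A|D^{j+2}\le n\sqrt\kappa.$$

**Lemma 3** There is a set $Y\subseteq B$ with $|Y|\le\kappa^5n$ such that the expected time to leave $B\setminus Y$ is at most $2\tau$, for every initial state and controller.

**Proof** We build edge loads $F(e)$ and a measure $\lambda$ on states, both initially zero. Let $\nu(s)$ be the total load on edges with tail $s$, and let $Y=\{\nu\ge\tau\}$.

Suppose some controller, from some state, has exit time from $B\setminus Y$ greater than $\tau$ with probability above $1/2$. Run it until it exits or completes $\tau$ steps. Add its expected edge counts to $F$, add the law of its final state to $\lambda$, and update $Y$. Repeat for as long as possible. On termination, the claimed bound on the exit time holds.

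Each round adds total load between $\tau/2$ and $\tau$, all with tails outside the current $Y$. After $M$ rounds we therefore have

$$\nu\le2\tau,\qquad \sum_s\nu(s)\ge M\tau/2,\qquad \sum_s\lambda(s)=M,\qquad |Y|\le M.$$

It suffices to exclude $M=\lfloor\kappa^5n\rfloor+1$. Every arrival at a state is either final or followed by a departure. So an edge $e$ from $s$ to $s'$ satisfies

$$F(e)\le\nu(s)p(e),\qquad F(e)\le\nu(s')+\lambda(s'). \tag{1}$$

Put $\chi=\eta/10$ and $\Psi(v)=v/\log(n/v)$, with $\Psi(0)=0$. Any $v$ states of $B\cup N(B)$ containing $h$ heavy and $l$ light edges satisfy

$$h+(1-\chi x)l\le v-\Psi(v). \tag{2}$$

To see this, consider three cases.

- If $h\ge v/2$, then (G1) gives $(h+l-v)\log(n/v)\le-c_0v$.
- If $l\ge v/4$, it gives $(h+l-v)\log(n/v)\le8c_0l-c_0v$. Moreover $8c_0/\log(n/v)\le16c_0/L\le\chi x$.
- Otherwise $h+l\le3v/4$.

Apply (2) to the states with $(\nu+\lambda)^{1-\chi}>z$ and the edges with $F^{1-\chi}>z$. By (1), these edges have both ends among these states. Integrate over $z>0$.

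A light edge with tail $s$ has $F(e)\le(1-x)\nu(s)$, and $(1-x)^\chi\le1-\chi x$. So every loaded edge, heavy or light, contributes at least $F(e)\nu(s)^{-\chi}$ to the left side. That side is thus at least $\sum_s\nu(s)^{1-\chi}$. Writing $v_z$ for the number of states at level $z$, we obtain

$$\int_0^\infty\Psi(v_z)\,dz\le\sum_s\left[(\nu+\lambda)^{1-\chi}-\nu^{1-\chi}\right]\le\sum_s\lambda^{1-\chi}\le n^\chi M^{1-\chi}.$$

On the other hand, with $U=(2\tau)^{1-\chi}$ we have $\int_0^Uv_z\,dz\ge\sum_s\nu^{1-\chi}\ge UM/4$. Since $\Psi$ is increasing and convex, $\int\Psi(v_z)\,dz\ge U\Psi(M/4)$. The two bounds give

$$\kappa^{-0.9\eta}\le U\le4(n/M)^\chi\log(4n/M)\le4\kappa^{-\eta/2}\log(4\kappa^{-5}).$$

This is false for small $\kappa$. □

**Theorem 1** Fix any controller, initial state and $T\ge n$. With probability at least $1-ne^{-\sqrt n}$, simultaneously for all $A\subseteq\mathcal S$,

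$$\frac1T\,\#\{t<T:s_t\in A\}\le C\left(\frac{|A|}n\right)^\eta.$$

**Proof** Write $\operatorname{fr}(A)$ for the left side, and first fix $A$ of density $\kappa\le\kappa_0$. Let $Z$ be the set of states that start a simple path of length $j$ and weight above $\tau^{-2}$. Since $j\ge L/(40c_0)$, (G2) gives

$$|Z|\le C\tau^{2q}\kappa^6n\le C\kappa^5n.$$

Thus $A'=Y\cup Z$ has density at most $\kappa^4$.

Divide time into blocks of $\tau^2$ steps. Let $X_i$ count the visits to $A$ in block $i$ that precede the block's first visit to $A'$. We claim that its conditional mean, given the history up to the block's start, is at most $4\tau$.

These visits lie in *sojourns*, each starting in $\bar A$ and ending on exit from $B\setminus Y$. By Lemma 3, each sojourn has conditional expected length at most $2\tau$. Until $A'$ is visited, a sojourn can end only by leaving $B$. Every sojourn after the first is therefore preceded by an approach of length exactly $j$, begun within the block at a state outside $Z$. By Lemma 2, the walk begins such an approach at any given time with probability at most $\tau^{-2}$. The expected number of sojourns is thus at most two, which proves the claim.

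As $0\le X_i\le\tau^2$, the conditional mean of $\exp(X_i/\tau^2)$ is at most $e^{7/\tau}$. There are at most $2T/\tau^2$ blocks. Hence

$$\Pr\Big(\sum_iX_i>15T/\tau\Big)\le e^{-T/\tau^3}\le e^{-2n\sqrt\kappa}.$$

There are at most $e^{n\sqrt\kappa}$ sets of density $\kappa$. So, with the stated probability, all sets of density at most $\kappa_0$ satisfy

$$\operatorname{fr}(A)\le15/\tau+\tau^2\operatorname{fr}(A').$$

Induction on $|A|$ gives $\operatorname{fr}(A)\le16\kappa^\eta$, because $16\tau^2\kappa^{4\eta}\le64\kappa^{2\eta}\le\kappa^\eta$. Larger sets are covered by increasing $C$. □

**Corollary 1** With $k=\lceil2/\eta\rceil$,

$$\operatorname{cap}(A)\le C(|A|/n)^\eta,\qquad \|f\|\le C\Big(\frac1n\sum_s|f(s)|^k\Big)^{1/k}. \tag{3}$$

In particular, (R) implies $\|G^2\|\le C$.

**Proof** The first bound follows by taking expectations in Theorem 1. For the second, normalize the $k$th moment to one. Then $\operatorname{cap}\{|f|>z\}\le Cz^{-2}$ for $z\ge1$, and we integrate over $z$. □

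## 4 Exploration and Values under Soft Policies

**Lemma 4** For each $\varepsilon\in(0,1]$ there are $j$ and $c>0$ with the following property. If $\operatorname{cap}(A)\ge\varepsilon$, then all states outside a set of capacity at most $\varepsilon/2$ have a path to $A$ of length at most $j$ and weight at least $c$.

**Proof** Choose $\iota<e^{-c_0}/10$ so small that sets of size at most $3\iota n$ have capacity at most $\varepsilon/2$. Take $\vartheta$ from (G3), and put $h=\lceil4/\vartheta\rceil$ and $j=2h$. Let $B$ now be the set of states with no path to $A$ of length at most $j$. Suppose that $|B|\ge2\iota n$.

A set $X$ of size $\lceil2\iota n\rceil$ has $|N(X)|\ge|X|$. Otherwise $X\cup N(X)$ would contain at least twice as many edges as states, contrary to (G1). Hence $|N^t(B)|\ge2\iota n$ for all $t$.

Set $W_{l,i}=\bigcup_{l\le t\le i}N^t(B)$. Since $N(W_{l,i})=W_{l+1,i+1}$,

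$$|N(W_{l,i})\triangle W_{l,i}|\le(|W_{l,i}|-|W_{l+1,i}|)+(|W_{l+1,i+1}|-|W_{l+1,i}|).$$

Average over $0\le l<h\le i<2h$. Both terms telescope, so one such set $W$ has $|N(W)\triangle W|\le\vartheta n/2$. The sets $N^t(\mathcal S)$ decrease with $t$, so the same bound holds for some $W'=N^t(\mathcal S)$ with $t<h$.

Applying (G3) to $W$ and to $W\cup W'$ gives $|W'\setminus W|\le2\iota n$. But $A$ is disjoint from $W$, and every trajectory lies in $W'$ from time $h$ onward. Thus $\operatorname{cap}(A)\le\varepsilon/2+h/n<\varepsilon$, a contradiction.

So $|B|<2\iota n$. By (G2) with $z=-1/2$, for small $c$ at most $\iota n$ states start a simple path of length at most $j$ and weight below $c$. Shortest paths are simple, so the exceptional set has at most $3\iota n$ states. □

**Theorem 2** For all $\varepsilon,\rho>0$ there is $c>0$ such that every $\rho$-soft controller, from every initial state, has the following properties.

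(i) If $\operatorname{cap}(A)\ge\varepsilon$, the expected number of distinct states of $A$ among $s_0,\dots,s_{n-1}$ is at least $cn$.

(ii) If $z_0<z_1$, and both $\{f\le z_0\}$ and $\{f\ge z_1\}$ have capacity at least $\varepsilon$, then

$$\frac1n\,\mathbf E\sum_{t<n}(f(s_{t+1})-f(s_t))^2\ge c(z_1-z_0)^2.$$

**Proof** (i) In expectation, at least $n/2-j$ of the times $t<n-j$ are spent outside the exceptional set of Lemma 4. From each such time, $A$ is reached within $j$ steps with probability at least $c\rho^j$. Each visit is counted at most $j+1$ times, so the expected number of visits is at least $c_1n$ for some $c_1>0$.

Let $A_{\rm vis}$ be the visited part of $A$. Theorem 1 holds for all sets at once, so

$$c_1\le C\,\mathbf E(|A_{\rm vis}|/n)^\eta+ne^{-\sqrt n}.$$

Jensen's inequality gives (i).

(ii) Remove from $\{f\le z_0\}$ the exceptional set for $A=\{f\ge z_1\}$. What remains has capacity at least $\varepsilon/2$, so by (i) it receives at least $c_2n$ expected visits. From each visit, $A$ is reached within $j$ steps with probability at least $c\rho^j$. The squared increments over those steps then sum to at least $(z_1-z_0)^2/j$. Each step is counted at most $j$ times, and the last $j$ visits may be discarded. □

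Two consequences drive the analysis of the algorithm. Soft policies can be nearly optimal, and their Poisson equations have bounded approximate solutions. Write $[\,\cdot\,]_H$ for coordinatewise clipping to $[-H,H]$.

**Lemma 5** For each $\varepsilon\in(0,1]$ there is $\rho\in(0,1/m]$ such that every reward satisfying (R) admits a $\rho$-soft policy $\bar\pi$ with $J(\bar\pi)\ge J^*-6\varepsilon$.

**Proof** Clipping $g$ at a level $R\ge1$ changes each stationary average by at most $\|G^2\|/R$. Choose $R$ to make this at most $\varepsilon$. It remains to obtain error $4\varepsilon$ when $|g|\le R$.

Let $V$ be the optimal $\gamma$-discounted value, and put $f=(1-\gamma)V$. The Bellman inequality

$$r(s,a)+\gamma P_aV(s)\le V(s) \tag{4}$$

gives $P_af\le f+2R(1-\gamma)$. Since $0\le R-f\le2R$, telescoping $(R-f(s_t))^2$ shows that, under any controller,

$$\frac1n\,\mathbf E\sum_{t<n}(f(s_{t+1})-f(s_t))^2\le8R^2(1-\gamma)+4R^2/n.$$

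Averaging (4) under a policy and stationary distribution $\mu^*$ attaining $J^*$ gives $\mathbf E_{\mu^*}f\ge J^*$. Hence $\operatorname{cap}\{f\ge J^*-\varepsilon\}\ge\varepsilon/(3R)$.

For $\gamma$ close enough to one, Theorem 2(ii) applied to the uniform policy forces $\operatorname{cap}\{f\le J^*-2\varepsilon\}<\varepsilon/(3R)$. So every stationary distribution $\mu$ has $\mathbf E_\mu f\ge J^*-3\varepsilon$.

Let $\bar\pi$ give probability $\rho$ to each action except one greedy action. Then $r_{\bar\pi}+\gamma P_{\bar\pi}V\ge V-2m\rho R/(1-\gamma)$. Average this under any stationary distribution of $\bar\pi$, and choose $\rho$ small. □

For a policy $\pi$ and $H\ge1$, Brouwer's theorem provides a solution of

$$u=[\,r_\pi-J(\pi)+P_\pi u\,]_H. \tag{5}$$

Its residual $y=r_\pi-J(\pi)+P_\pi u-u$ is positive only where $u=H$, and negative only where $u=-H$. It follows that $|y|\le|r_\pi-J(\pi)|$, so $\|y^2\|\le C$. It also follows that

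$$(u(s)-v(s))\,y(s)\ge0\quad\text{whenever }|v(s)|\le H. \tag{6}$$

**Lemma 6** For all $\rho,\iota>0$ and all sufficiently large $H$, every $\rho$-soft policy has $\|y\|\le\iota$.

**Proof** Let $\mu$ be a stationary distribution attaining $J(\pi)$. Then $\mathbf E_\mu y=0$. Since $uy\ge0$,

$$\mathbf E_\mu(u(s_1)-u(s_0))^2=2\,\mathbf E_\mu[u(r_\pi-J(\pi)-y)]\le CH.$$

Fix $\iota_1>0$. If both $\{u=H\}$ and $\{u=-H\}$ had capacity at least $\iota_1$, Theorem 2(ii) would bound the left side below by $4cH^2$. For large $H$, one of them therefore has capacity below $\iota_1$. The positive and negative parts of $y$ have equal mean, so Cauchy–Schwarz gives $\mathbf E_\mu|y|\le C\sqrt{\iota_1}$.

By Theorem 2(i), every set of capacity at least $\iota_2$ has $\mu$-measure at least $c(\iota_2,\rho)$. Choosing $\iota_1$ small enough thus gives $\operatorname{cap}\{|y|>\iota_2\}<\iota_2$. Then $\|y\|\le\iota_2+C\sqrt{\iota_2}$, which is at most $\iota$ for small $\iota_2$. □

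## 5 The Actor-Critic Algorithm

With tabular features, the compatible feature of a Gibbs policy at time $t$ is $\psi_t=1_{a_t}-\pi_t(s_t,\cdot)\in\mathbb R^m$. Start with the uniform policy and with $\hat J_0$, $v_0$ and $w_0$ equal to zero. At each step draw $a_t\sim\pi_t(s_t,\cdot)$, observe $r_{t+1}$ and $s_{t+1}$, and update as follows.

**Average Reward and TD Error:**

$$\hat J_{t+1}=(1-\alpha)\hat J_t+\alpha r_{t+1},\qquad \delta_t=r_{t+1}-\hat J_{t+1}+v_t(s_{t+1})-v_t(s_t).$$

**Critic Update** (at $s_t$ only):

$$v_{t+1}(s_t)=[v_t(s_t)+\alpha\delta_t]_H,$$
$$w_{t+1}(s_t)=\big[w_t(s_t)+\alpha(\delta_t-\psi_t^\top w_t(s_t))\psi_t\big]_{2H}.$$

**Actor Update** (at every $s$):

$$\pi_{t+1}(s)=\arg\max_{\pi':\ \min_a\pi'(a)\ge\rho}\Big\{\beta\,\pi'^\top w_{t+1}(s)-\mathrm{KL}(\pi'\,\|\,\pi_t(s))\Big\}.$$

Without the constraints, this is Algorithm 3 of [1], whose actor step is $\theta_{t+1}=\theta_t+\beta w_{t+1}$. The analysis in [1] also confines the actor to a compact set. We do so by projection in relative entropy, and we clip the critic.

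## 6 Convergence Analysis

**Theorem 3** For all $\varepsilon,\xi>0$ there are positive constants $\rho,H,\alpha,\beta_0,T_0$, depending only on $m,b,\sigma,\varepsilon,\xi$, with the following property. For large $n$, with probability at least $1-\xi$ over the transitions, the algorithm with $\beta=\beta_0/n$ satisfies

$$\frac1T\,\mathbf E\sum_{t<T}r_{t+1}\ \ge\ J^*-\varepsilon$$

for every reward satisfying (R), every initial state, and every $T\ge T_0n$.

The proof occupies this section. Assume that the transitions are regular. Choose $\rho$ and $\bar\pi$ by Lemma 5 so that $J(\bar\pi)\ge J^*-\varepsilon/2$.

Divide time into blocks of $Kn$ steps, where $K$ is an integer, and assume first that $Kn$ divides $T$. Within a block, let $\pi$ be the policy at its start, let $J=J(\pi)$, and let $u,y$ be given by (5). Write

$$\langle X\rangle=\frac1T\sum_{t<T}\mathbf EX_t.$$

Optimality of the actor step and Pinsker's inequality give $|\pi_{t+1}(s)-\pi_t(s)|_1\le4\beta H$. Throughout a block, therefore,

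$$|\pi_t(s)-\pi(s)|_1\le\zeta:=4H\beta_0K.$$

By Corollary 1, $\langle r^2\rangle\le C$. Jensen's inequality then gives $\langle\hat J^2\rangle\le C$ and $\langle\delta^2\rangle\le CH^2$.

With $\rho$ and $H$ fixed, $o(1)$ denotes a quantity that vanishes on taking upper limits in the order $n\to\infty$, $\beta_0\to0$, $K\to\infty$, $\alpha\to0$. All bounds are uniform in $T$, the reward and the initial state.

### 6.1 The Average Reward Estimate

Let $u',y'$ be given by (5) at another level $H'$. Within a block,

$$r_{t+1}-J=y'(s_t)+u'(s_t)-u'(s_{t+1})+M_{t+1}+E_t. \tag{7}$$

Here $M$ is a martingale difference sequence with $\langle M^2\rangle\le CH'^2$, and $|E_t|\le\zeta(G(s_t)+H')$.

Unroll the recursion for $\hat J-J$ from the start of the block. The contributions to $\langle|\hat J_{t+1}-J|\rangle$ are bounded as follows.

- The terms $y'$ and $E$ contribute at most $\sup\|y'\|+C\zeta H'$.
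- The differences of $u'$ contribute at most $2\alpha H'$, by summation by parts.
- The martingale contributes at most $CH'\sqrt\alpha$.
- The initial value contributes at most $C/(\alpha\sqrt{Kn})$, since its mean square over blocks is at most $CKn$.

Lemma 6 makes $\sup\|y'\|$ arbitrarily small, and $H'$ is not a parameter of the algorithm. Using also the direct average of (7), we conclude that

$$\langle|\hat J_{t+1}-J|\rangle=o(1),\qquad \langle r_{t+1}-J\rangle=o(1). \tag{8}$$

### 6.2 The Critic

Put $\tilde v_t=u-v_t$ and $\Delta_t=\tilde v_t(s_t)-\tilde v_t(s_{t+1})$. Then

$$\delta_t=\delta_t^\circ+\Delta_t+J-\hat J_{t+1},\qquad \delta_t^\circ=r_{t+1}-J+u(s_{t+1})-u(s_t). \tag{9}$$

Clipping does not increase the distance to $u$, so

$$|\tilde v_{t+1}|_2^2\le|\tilde v_t|_2^2-2\alpha\tilde v_t(s_t)\delta_t+\alpha^2\delta_t^2.$$

The squared distance at the start of a block is at most $4H^2n$. Summing over each block gives

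$$\langle\tilde v_t(s_t)\delta_t\rangle\le CH^2\left(\frac1{\alpha K}+\alpha\right). \tag{10}$$

The conditional mean of $\delta_t^\circ$ is within $\zeta(G(s_t)+H)$ of $y(s_t)$. By (6), $\langle\tilde v_t(s_t)\delta_t^\circ\rangle\ge-CH^2\zeta$. Next,

$$2\tilde v_t(s_t)\Delta_t=\Delta_t^2+\tilde v_t(s_t)^2-\tilde v_t(s_{t+1})^2.$$

Replacing the last square by $\tilde v_{t+1}(s_{t+1})^2$ changes it by at most $4H\alpha|\delta_t|$. The last two terms then telescope within each block. Combining these observations with (8)–(10) yields

$$\langle\Delta_t^2\rangle=o(1). \tag{11}$$

### 6.3 The Natural Gradient Estimate

Define $Q(s,a)=r(s,a)+P_au(s)$ and $\mathcal S_H=\{G\le H\}$. On $\mathcal S_H$ we have $|Q|\le2H$. Put

$$x_t=1_{\mathcal S_H}(s_t)\,\psi_t^\top(Q(s_t)-w_t(s_t)).$$

The argument for (10), applied to $\sum_{s\in\mathcal S_H}|Q(s)-w_t(s)|_2^2$, gives

$$\langle x_t(\delta_t-\psi_t^\top w_t(s_t))\rangle\le CH^2\left(\frac1{\alpha K}+\alpha\right).$$

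Given the past and $a_t$, the mean of $\delta_t^\circ-\psi_t^\top Q(s_t)$ does not depend on $a_t$. Given the past, $x_t$ has mean zero. Their product therefore has mean zero. Since $|x_t|\le8H$, equations (8), (9) and (11) imply $\langle x_t^2\rangle=o(1)$.

Let $\Omega_t(s)$ be the largest entry of $Q(s)-w_t(s)$ minus the smallest. Softness gives $\mathbf E[x_t^2\mid\text{past}]\ge\frac\rho2\,1_{\mathcal S_H}(s_t)\Omega_t(s_t)^2$. Hence

$$\langle1_{\mathcal S_H}(s_t)\Omega_t(s_t)^2\rangle=o(1). \tag{12}$$

We now pass from the states visited by the algorithm to those visited by any controller. Divide each block into windows of length $n$. At the start $t_1$ of a window, let

$$A=\{s\in\mathcal S_H:\Omega_{t_1}(s)>\iota\}.$$

The vector $w(s)$ does not change until $s$ is visited. If $\operatorname{cap}(A)\ge\iota$, Theorem 2(i) therefore shows that first visits contribute at least $cn\iota^2$, in conditional expectation, to the sum in (12). So the expected fraction of such windows is $o(1)$. As $\iota$ is arbitrary and $\Omega\le8H$ on $\mathcal S_H$, the expected average of $\|1_{\mathcal S_H}\Omega_{t_1}\|$ over windows is $o(1)$.

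Let $f(s)\le4H$ be the largest displacement of an entry of $w(s)$ during a window. Then

$$\sum_sf(s)\le\alpha\sum_{t\text{ in the window}}|\delta_t-\psi_t^\top w_t(s_t)|.$$

The right side has expected average at most $C\alpha Hn$. By (3) and Jensen's inequality, the expected average of $\|f\|$ is at most $CH\alpha^{1/k}=o(1)$.

Outside $\mathcal S_H$ we have $\Omega\le8G$, and $\|G\,1_{G>H}\|\le C/H$. Altogether,

$$\langle\|\Omega_{t+1}\|\rangle\le C/H+o(1), \tag{13}$$

where $\Omega_{t+1}$ uses the $Q$ of the block containing $t$.

### 6.4 The Actor

At each state, the optimality condition for the actor step gives

$$\beta\,w_{t+1}^\top(\bar\pi-\pi_{t+1})\le\mathrm{KL}(\bar\pi\|\pi_t)-\mathrm{KL}(\bar\pi\|\pi_{t+1}).$$

Sum over $t$. Then replace $\pi_{t+1}$ by $\pi$ and $w_{t+1}$ by $Q$. For every $s$ this gives

$$\big\langle Q(s)^\top(\bar\pi(s)-\pi(s))\big\rangle\le\frac{\log m}{\beta T}+2H\zeta+\langle\Omega_{t+1}(s)\rangle.$$

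Let $\bar\mu$ be a stationary distribution attaining $J(\bar\pi)$. By the definitions of $Q$ and $y$,

$$\mathbf E_{\bar\mu}[Q^\top(\bar\pi-\pi)]=J(\bar\pi)-J-\mathbf E_{\bar\mu}y.$$

Together with (8) and (13), this yields

$$J(\bar\pi)-\langle r_{t+1}\rangle\le\sup\|y\|+\frac CH+\frac{n\log m}{\beta_0T}+o(1).$$

Choose $H$ large using Lemma 6. Then choose $\alpha$, $K$, $\beta_0$ and $T_0$, in that order, so that the right side is at most $\varepsilon/4$ for large $n$. An incomplete final block changes the average by at most $CKn/T$, which is absorbed by increasing $T_0$. This proves Theorem 3. □

**Remark 1** The proof also bounds $\langle J\rangle$. The policy at the start of a uniformly chosen block thus satisfies $\mathbf EJ(\pi)\ge J^*-\varepsilon$.

## 7 Gaussian Rewards

Now let the means $g(e)$ be independent $N(0,1)$ variables, independent of the transitions, as in [1].

### 7.1 The Optimal Average Reward

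Consider the infinite version of the model in which every edge leads to a new state. Its optimal $\gamma$-discounted value $X_\gamma$ satisfies

$$X_\gamma\overset{d}{=}\max_{a\le m}\sum_{i\le b}p_{ai}\,(g_{ai}+\gamma X_{ai}),$$

where the $X_{ai}$ are independent copies of $X_\gamma$. Put $J_\gamma=(1-\gamma)\mathbf EX_\gamma$. Let $\pi_\gamma$ be a discount-optimal policy of the finite problem.

**Theorem 4** The limit $J_\infty=\lim_{\gamma\uparrow1}J_\gamma$ exists and lies in $(0,\sqrt{2\log D}\,]$, and $J^*\to J_\infty$ in probability. Moreover, for each fixed $\gamma\in[\frac12,1)$ and large $n$, with probability at least $1-2\xi$,

$$J_\gamma-C(1-\gamma)\le J(\pi_\gamma)\le J^*\le J_\gamma+C(1-\gamma). \tag{14}$$

The constant $C$ does not depend on $\gamma$.

**Proof** The largest reward sum along a path of length $h$ in the tree has mean at most $h\sqrt{2\log D}$. Summation by parts gives $J_\gamma\le\sqrt{2\log D}$.

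Put $Y=X_\gamma-\mathbf EX_\gamma$ and $U_a=\sum_ip_{ai}(g_{ai}+\gamma Y_{ai})$. Then $Y+J_\gamma$ has the law of $\max_aU_a$. Jensen's inequality gives

$$J_\gamma\ge\mathbf E\max_a\sum_ip_{ai}g_{ai}>0,\qquad J_\gamma\ge\tfrac12\mathbf E|U_1-U_2|\ge\frac\gamma{2b}\,\mathbf E|Y|.$$

Thus $\mathbf E|Y|\le C$.

Let $M=\mathbf E|Y|^k$, with $k\ge2D$ as in (3). This is finite, because the reward at depth $t$ is bounded by the largest of $D^{t+1}$ absolute Gaussians. We have

$$M^{1/k}\le C+\Big(m\,\mathbf E\big(\textstyle\sum_ip_i|Y_i|\big)^k\Big)^{1/k}.$$

Expand the power. The pure terms contribute at most $DM/(k+1)\le M/2$ inside the parentheses. Hölder's inequality gives $\mathbf E|Y|^l\le CM^{(l-1)/(k-1)}$ for $1\le l\le k$. So the mixed terms contribute at most $C(1+M)^{(k-2)/(k-1)}$. It follows that $M\le C$, uniformly in $\gamma$.

Let $V$ be the optimal discounted value in the finite problem. Each fixed-depth neighborhood of a given state is a tree with probability tending to one. The same bound by Gaussian maxima controls all deeper rewards, uniformly in $n$. Therefore $\mathbf E|V(s)-\mathbf EX_\gamma|^k\to M$.

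By Markov's inequality and (3), $\|V-\mathbf EX_\gamma\|\le C$ with probability at least $1-2\xi$. Averaging (4) shows that the average reward under any stationary distribution $\mu$ is at most $(1-\gamma)\mathbf E_\mu V$, with equality for $\pi_\gamma$. This proves (14).

Taking $\xi<1/4$ and applying (14) to two discount factors shows that $J_\gamma$ is Cauchy as $\gamma\uparrow1$. Since $\xi$ is arbitrary, convergence in probability follows. □

### 7.2 Samples and Parameters

**Theorem 5** Fix $\varepsilon>0$. Each statement below holds with probability tending to one.

(i) A learner that knows the transitions and observes rewards on $o(n)$ adaptively chosen edges returns a policy with $J(\pi)\le\varepsilon$.

(ii) Let the features $\phi_{sa}\in\mathbb R^d$, with $d=o(n)$, be chosen without knowledge of $g$, possibly from the transitions. Then every Gibbs policy $\pi(s,a)\propto\exp(\theta^\top\phi_{sa})$ has average reward at most $\varepsilon$ from every state.

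**Proof** Since $\xi$ is arbitrary, we may assume regular transitions.

(i) Let $F$ be the long-run edge distribution of the returned policy from state 1. Then $J(\pi)\le\sum_eF(e)g(e)$. The observed edges contribute $o(1)$, by (R), (3) and Cauchy–Schwarz. Given the observations, the other edges contribute a centered Gaussian of variance at most $\max_eF(e)\le Cn^{-\eta}$.

(ii) Clip $g$ at a level $R$ that changes stationary averages by at most $\varepsilon/4$. The clipped means remain independent and centered. Let $f_\pi(s)$ be the expected mean reward over $h$ steps from $s$. The average reward under a stationary distribution $\mu$ is $\mathbf E_\mu f_\pi$. Choose $\iota$ with $CR(3\iota)^\eta\le\varepsilon/4$, and then $h\ge16/(\iota\varepsilon^2)$.

Call a state *good* if its depth-$h$ neighborhood is a tree and meets at most $K$ other such neighborhoods. The expected number of neighborhoods that it meets is bounded in $n$. For large $K$, all but $\iota n$ states are therefore good, with probability at least $1-\xi$.

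Condition on the transitions and features, and fix $\pi$. At a good state, $f_\pi(s)$ is centered with variance at most $1/h$. So it exceeds $\varepsilon/4$ with probability at most $\iota$. The good states split into $K+1$ classes, each consisting of independent variables. By Hoeffding's inequality, at most $2\iota n$ of them exceed $\varepsilon/4$, except with probability $e^{-\Omega(n)}$.

Cut each linear form $\theta^\top(\phi_{sa}-\phi_{sa'})$ at a fixed finite set of thresholds. Choose the thresholds so that parameters in the same cell give policies within $\varepsilon/(4hR)$ in $\ell_1$ at every state. Their functions $f_\pi$ then differ by at most $\varepsilon/4$. These $O(n)$ hyperplanes create $(O(n/d))^d=e^{o(n)}$ cells.

A union bound over the cells shows that every Gibbs policy has $f_\pi\le\varepsilon/2$ outside at most $3\iota n$ states. Apply (3) and undo the clipping. □

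Since $J_\infty>0$, the order $n$ in Theorem 3 is optimal. Part (ii) gives an asymptotic form of the suspicion expressed in [1] that random features prevent the optimum from being reached.

## 8 Relation to Previous Work

**Actor-critic and policy gradient methods.** The convergence theories of Konda and Tsitsiklis [2] and of [1] are local and asymptotic. Ganesh, Mondal and Aggarwal [3] obtain a global $\tilde O(T^{-1/2})$ rate for average reward. They assume ergodicity of every policy and uniformly positive definite TD and Fisher matrices. These hypotheses fail for tabular features on large Garnet problems. Arda and Eryilmaz [4] give single-trajectory bounds that depend on the mixing time, and Lee, Ryu and Aggarwal [5] treat weakly communicating problems with other model-free methods.

**Optimistic methods.** Boone and Zhang [6] attain regret $\tilde O(\sqrt{\mathrm{sp}\cdot nmT})$, where sp is the span of the optimal differential value. Their dependence on accuracy is much better than ours. Theorem 3 has no span, mixing-time or logarithmic factor in $n$, and uses neither a model nor exploration bonuses.

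**Random chains and MDPs.** Stationary distributions and mixing of uncontrolled sparse random chains are studied in [7, 8]. The constant $\kappa_D$ is the known density of the giant component of a random automaton [9]. Azar et al. [10] show that a controller can boost stationary probabilities polynomially on bounded-degree undirected graphs. Theorem 1 limits such boosting on random directed graphs. The min-mean cycle problem, a deterministic analogue of Theorem 4, is studied in [11]. We know of no earlier version of Theorems 1–5 for Garnet problems.

**Borrowed ideas.** The closure in Lemma 2 is a standard device for sparse random graphs. Section 6.2 combines the potential argument of Schapire and Warmuth [12] with the view of TD error through squared increments, as in Ollivier [13]. Section 6.4 uses the statewise regret decomposition of Even-Dar, Kakade and Mansour [14]. The first-moment bound in Theorem 4 is the tightness argument of Dekking and Host [15].

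## 9 Conclusions and Future Work

Random sparse dynamics provide the coverage and bounded horizon that actor-critic analyses usually assume. They do so for all policies and all admissible rewards at once. As a result, an incremental natural actor-critic algorithm reaches the global optimum to any fixed accuracy in $\Theta(n)$ steps. The same results limit what Garnet experiments can show. At fixed accuracy, increasing $n$ creates neither a long horizon nor a hard exploration problem, and compact features chosen without the rewards cannot help.

The main open question is the dependence on $\varepsilon$ in Theorem 3, which our proof does not make polynomial. The best exponent in Theorem 1 is also unknown. Finally, we have not treated the other three algorithms of [1], or feature dimensions that are a small fixed fraction of $n$.
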